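# Asymptotically Optimal Decentralized Sequential Test of a High-Dimensional Gaussian Mean Based on One-Bit Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the sequential detection of an unknown $d$-dimensional mean vector in white Gaussian noise by $L$ sensors. Each sensor reports to a fusion center at a fixed rate, for example one bit every $T_0$ samples. The nodes share randomness, and there is no feedback. We determine the minimax expected sample size under the alternative, including its leading constant. The result holds when $d$, $L$ and $|\log\alpha|$ tend to infinity at arbitrary relative speeds, where $\alpha$ is the false alarm probability, provided that the sample size diverges and the miss probability $\beta\to0$ satisfies $\log|\log\beta|=o(|\log\alpha|)$. The lower bound covers all sensor policies and stopping rules. It is attained by a scheme in which each sensor tracks the direction of its running sum and reports its energy. As a consequence, we obtain a necessary and sufficient condition for one-bit communication to match the centralized test in this regime. The same analysis gives the sharp detection boundary when each sensor sends a single message of growing length.

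## I. Introduction

A sequential test saves samples by stopping once the evidence is sufficient. For simple hypotheses the sequential probability ratio test is optimal [1], and for separated composite hypotheses its generalized version (GSPRT) is asymptotically optimal [2]. In a sensor network, the evidence must also pass through links of limited capacity [3]. For simple hypotheses, Mei [4] and Fellouris and Moustakides [5] showed that this costs nothing to first order if the sensors have memory. Li, Li, Wang and Liu [6] reached the same conclusion for composite hypotheses. In their level-triggered scheme, each sensor repeats a local GSPRT and sends its one-bit decisions.

These results keep the model fixed as the error probabilities vanish, so each sensor eventually learns the unknown parameter on its own. When the parameter has many coordinates, the network can decide long before this happens. Much of the evidence then lies in the agreement between sensors about the parameter, which local decisions do not convey. This leaves open how far the conclusion of [6] extends, and what the best performance is where it fails.

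For the high-dimensional Gaussian mean, sharp centralized results are classical [7]. Under communication constraints, minimax rates were obtained by Acharya, Canonne and Tyagi [8] and by Szabó, Vuursteen and van Zanten [9], [10]. The recent work [11] examines the roles of message lengths, local sample sizes and shared randomness. In this literature a sensor sends one message after seeing its data, and the bounds hold up to constant factors.

A sharp constant requires a sharp bound on the dependence between separately encoded, correlated vectors. This is the problem of testing against independence with compression at every terminal, whose general inner and outer bounds do not coincide [12]–[14]. For a scalar Gaussian pair, Gaussian test channels were shown in [15] to be optimal in the limit of weak correlation. Here the bound must be uniform in the dimension and in the number of sensors, and it must account for causal transmission.

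In this work, we solve the vector version of the mean-shift problem of [6] for large networks. Under assumptions A1–A3 of Section II, the minimax expected sample size is asymptotic to the root of the explicit equation (9), whenever that root diverges. To our knowledge, no sharp constant was previously known, either for this problem or for its single-message version.

The key contribution is the lower bound. We bound the dependence between the messages by a spectral function of their Fisher information, and we find the extremal spectrum for a causal encoder. A concentration argument then extends the bound to arbitrary stopping rules. Several tools come from earlier work:

- Gaussian interpolation of entropy, as in [16], and Fisher information bounds for messages, as in [17].
- The entropy-power recursion of rate-limited control [18], [19], and its link with Young's inequality [20].
- Shared random projections and local energy tests [8]–[10], and random spherical codes [21].

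Section II states the problem and Section III gives the centralized benchmark. Section IV presents the decentralized test and the main theorems. Section V works out special cases, and Section VI concludes. The main proofs are in the Appendix.

## II. Problem Statement

Sensor $\ell=1,\dots,L$ observes $y_t^\ell\in\mathbb R^d$ in slots $t=1,2,\dots$. The hypotheses are
$$
\mathcal H_0:\ y_t^\ell=e_t^\ell,\qquad \mathcal H_1:\ y_t^\ell=\theta+e_t^\ell,\quad |\theta|\ge\rho, \tag{1}
$$
where the $e_t^\ell$ are independent $\mathcal N(0,I_d)$ vectors.

Slots are grouped into frames of length $b$. In each frame a sensor emits one of $K\ge2$ patterns, where silence and timing count as part of the pattern. The rate is $r=(\log K)/b$ nats per slot. Two examples with $b=T_0$ are:

- one bit at a fixed time in each frame (uniform sampling), so that $K=2$;
- at most one bit per frame, in a slot chosen by the sensor (event-triggered sampling), so that $K=2T_0+1$.

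A sensor may use all its observations so far, private randomness, and randomness shared by all nodes. It receives no feedback. The fusion center chooses a stopping time $\mathsf T$ and a decision $\delta$ from the messages and the shared randomness. Let $\mathcal T(\alpha,\beta)$ be the class of such tests with $\mathbb P_0(\delta=1)\le\alpha$ and $\sup_{|\theta|\ge\rho}\mathbb P_\theta(\delta=0)\le\beta$. We seek
$$
\mathsf N=\inf_{\mathcal T(\alpha,\beta)}\ \sup_{|\theta|\ge\rho}\mathbb E_\theta\mathsf T. \tag{2}
$$

Put $A=|\log\alpha|$. All limits are along sequences of problems that satisfy the following assumptions.

- **A1)** $b$ and $K$ are fixed.
- **A2)** $d,L,A\to\infty$ at arbitrary relative speeds, and $\rho>0$ may vary arbitrarily.
- **A3)** $\beta\to0$ and $\log|\log\beta|=o(A)$.

We write $\Delta(y)=y-\log(1+y)$. For $y>0$, the ratio $\Delta(y)/y$ is increasing, $\Delta(y)\ge y^2/(2(1+y))$, and $\Delta(\lambda y)\le\lambda^2\Delta(y)$ when $\lambda\ge1$.

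## III. Centralized Sequential Test

Define $n_c$ by
$$
\frac d2\,\Delta\!\left(\frac{Ln_c\rho^2}{d}\right)=A. \tag{3}
$$

**Proposition 1.** *Assume A2, A3 and $n_c\to\infty$. If the fusion center sees all samples, the minimax expected sample size is $(1+o(1))n_c$.*

*Proof.* This is the standard chi-square calculation. Let $s=n\rho^2/d$ and $Z=(Ln)^{-1/2}\sum_{\ell}\sum_{t\le n}y_t^\ell$. Rejecting when $|Z|^2\ge d(1+(1-\eta)Ls)$ has level at most $\exp\{-d\Delta((1-\eta)Ls)/2\}$. By Chebyshev's inequality, its power tends to one when $d\Delta(Ls)\to\infty$.

Conversely, under the prior $\sqrt n\,\theta\sim\mathcal N(0,sI_d)$, the log-likelihood ratio has mean $d\Delta(Ls)/2$ and variance $d(Ls)^2/2$. The variance is $o(A^2)$ when the mean is at most $A$. The change of measure in Appendix B and the repetition argument in Appendix C complete the proof. ∎

If $A/d\to\infty$, then $n_c\sim2A/(L\rho^2)$, the expression familiar from [2], [6]. If $A/d\to0$, then $n_c\sim2\sqrt{Ad}/(L\rho^2)$.

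## IV. Decentralized Sequential Composite Hypothesis Test

### A. Tests Based on Local Decisions

For problem (1), the local generalized likelihood ratio depends only on norms of partial sums. The messages in the level-triggered scheme of [6] are therefore unchanged when all samples of a sensor are multiplied by the same orthogonal matrix. We call any sensor with this property *direction-blind*.

**Proposition 2.** *Under A2 and A3, any test with direction-blind sensors and error probabilities at most $\alpha,\beta$ satisfies, whatever its communication rate,*
$$
\sup_{|\theta|\ge\rho}\mathbb E_\theta\mathsf T\ge(1-o(1))\frac{\sqrt{2Ad/L}}{\rho^2}.
$$

*Proof.* Let $|\theta|=\rho$ and $s=n\rho^2/d$. The law of the messages does not change if each sensor has its own independent mean, uniform on the sphere of radius $\rho$. Under $\mathcal H_0$, the likelihood ratio of one sensor's first $n$ samples then has second moment $\mathbb E e^{n\langle\theta,\theta'\rangle}\le e^{ds^2/2}$, where $\theta,\theta'$ are independent and uniform on that sphere. By Cauchy–Schwarz,
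$$
\mathbb P_\theta(\mathsf T\le n,\delta=1)^2\le\alpha\, e^{Lds^2/2}.
$$
This tends to zero for $n\le(1-\varepsilon)\sqrt{2Ad/L}/\rho^2$. ∎

When $A=o(d)$, this lower bound is asymptotically $\sqrt{L/2}$ times $n_c$. An efficient test must therefore communicate directions.

### B. A Test Based on Direction Tracking

For a horizon of $n$ slots, let $s=n\rho^2/d$ be the signal-to-noise ratio per coordinate at one sensor. Let $R=rn$ be the number of nats that the sensor can send. Define
$$
J(c)=-\tfrac12\big[(L-1)\log(1-c)+\log(1+(L-1)c)\big],\qquad 0\le c<1, \tag{4}
$$
$$
q_s(\tau)=\frac{s\tau}{1+s\tau},\qquad \kappa(x,s)=\int_0^1xe^{-x(1-\tau)}q_s(\tau)\,d\tau,\qquad \psi(x)=1-\frac{1-e^{-x}}{x}. \tag{5}
$$

In high dimension, $q_s(\tau)$ is the squared cosine between $\theta$ and a sensor's running sum at time $\tau n$. If the sensor tracks $k$ coordinates over its link, the fusion center obtains the squared cosine $\kappa(2R/k,s)$, an exponentially weighted average of past values. The quantity $kJ(c)$ is the evidence carried by $L$ directions in $\mathbb R^k$ with pairwise inner products $c$.

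The test runs in rounds, each with fresh samples and fresh randomness. Its parameters are $n$, a dimension $k\le d$, a number of stages $N$, and a margin $\eta>0$. Let $\Pi$ be a shared, uniformly random $k\times d$ matrix with orthonormal rows. All other random choices are independent across sensors and known to the fusion center.

**Algorithm 1a: one round at a sensor.**

1. Draw a uniform unit vector $v_0\in\mathbb R^k$.
2. At time $jn/N$, for $j=1,\dots,N-1$, compute $X_j=n^{-1/2}\sum_{t\le jn/N}\Pi y_t$. Draw $\lfloor e^{R/N}/k\rfloor$ independent uniform unit vectors $g$ orthogonal to $v_{j-1}$. Among the vectors $v_{j-1}\cos\phi+g\sin\phi$ with $\phi\in(2\pi/k)\mathbb Z$, let $v_j$ maximize the inner product with $X_j$. Send its index during the next $n/N$ slots.
3. At time $n$, compute $E=(|n^{-1/2}\sum_{t\le n}y_t|^2-d)/\sqrt{2d}$. Put $\mu=s\sqrt{d/2}$ and $h=\lceil R\rceil$. Clip $E$ to $[-h(1+\mu),h(1+\mu)]$, and round it randomly and without bias to an adjacent multiple of $(1+\mu)/h$. Send the result $V$, which takes $2h^2+1$ values, in $O(\log n)$ further slots.

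**Algorithm 1b: the fusion center.** Let $v^\ell$ be the final vector $v_{N-1}$ of sensor $\ell$. At the end of a round, stop and decide $\mathcal H_1$ if both
$$
\sum_\ell\,(V^\ell-\mathbb E_0V^\ell)\ge(1-\eta)L\mu, \tag{6}
$$
$$
\Psi\triangleq\frac1{L(L-1)}\sum_{\ell\ne\ell'}\langle v^\ell,v^{\ell'}\rangle\ge(1-3\eta)\frac{k}{k-1}\,\kappa(2R/k,s). \tag{7}
$$
Decide $\mathcal H_0$ after $\lceil|\log\beta|\rceil$ unsuccessful rounds. One of the two conditions is omitted when its contribution is negligible, as specified in Appendix C.

### C. Performance Analysis

Define
$$
\Phi(s,R)=\underbrace{\frac{Ld}{2}\Delta(s)}_{\Phi_1}+\underbrace{\max_{0<k\le d}\ k\,J\big(\kappa(2R/k,s)\big)}_{\Phi_2}, \tag{8}
$$
where $k$ is real. Let $n^\star$ be the unique solution of
$$
\Phi\big(n^\star\rho^2/d,\ rn^\star\big)=A. \tag{9}
$$
The first theorem shows that no decentralized test can stop earlier.

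**Theorem 1.** *Assume A1–A3 and $n^\star\to\infty$. For any sequence of tests in $\mathcal T(\alpha,\beta)$ and any fixed $\varepsilon>0$,*
$$
\inf_{|\theta|\ge\rho}\mathbb P_\theta\big(\mathsf T\le(1-\varepsilon)n^\star,\ \delta=1\big)\to0.
$$
*Consequently, $\sup_{|\theta|\ge\rho}\mathbb E_\theta\mathsf T\ge(1-o(1))n^\star$.*

*Proof.* See Appendix B. ∎

**Theorem 2.** *Assume A1–A3 and $n^\star\to\infty$. The parameters of Algorithm 1 can be chosen so that it eventually belongs to $\mathcal T(\alpha,\beta)$ and satisfies $\sup_{|\theta|\ge\rho}\mathbb E_\theta\mathsf T\le(1+o(1))n^\star$.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Under A1–A3, if $n^\star\to\infty$, then $\mathsf N\sim n^\star$.*

The analysis also applies to the single-message model of [8]–[10]. There, sensor $\ell$ observes one vector with law $\mathcal N(\vartheta,I_d)$ and sends one of $e^R$ messages, using shared randomness. Define $\Phi^\circ$ by (8) with $\kappa$ replaced by
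$$
\kappa^\circ(x,s)=(1-e^{-x})\frac{s}{1+s},
$$
and let $s^\circ$ solve $\Phi^\circ(s^\circ,R)=A$.

**Theorem 3.** *In the single-message model, let $d,L,R,A\to\infty$ and fix $\varepsilon\in(0,1)$. There are level-$\alpha$ tests whose power tends to one uniformly over $|\vartheta|^2\ge(1+\varepsilon)s^\circ d$. For any level-$\alpha$ tests, the infimum of the power over $|\vartheta|^2\ge(1-\varepsilon)s^\circ d$ tends to zero.*

*Proof.* See Appendix D. ∎

## V. Special Cases

### A. When One-Bit Communication Matches the Centralized Test

**Corollary 2.** *Assume A1–A3 and $n_c\to\infty$. Then $\mathsf N\sim n_c$ if and only if $n_c(1+\rho^2)/d\to\infty$.*

*Proof.* We use Lemma 1 of Appendix A. Put
$$
\Phi_c=\frac d2\Delta(Ls)=\Phi_1+dJ\Big(\frac s{1+s}\Big).
$$
Since $\Phi\le\Phi_c$, we have $n^\star\ge n_c$, and Corollary 1 applies.

Take $n=n_c$ and argue along subsequences. If $s\to\infty$, then $\Phi_1\sim\Phi_c$. If $s$ is bounded and $n/d\to\infty$, the choice $k=d$ gives $\Phi\sim\Phi_c$. In both cases Lemma 1(a) gives $n^\star\sim n_c$.

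Suppose instead that $n_c(1+\rho^2)/d$ is bounded, and take $n=(1+\varepsilon)n_c$ with $\varepsilon\le1$. Treating $k\le d/2$ and $k>d/2$ separately gives $\Phi_2\le(1-c_1)dJ(s/(1+s))$ for a constant $c_1>0$. Also, $\Phi_1=O(dJ(s/(1+s)))$. Hence $\Phi\le(1-c_2)\Phi_c\le(1-c_2)(1+\varepsilon)^2A$ for a constant $c_2>0$. This is less than $A$ for small $\varepsilon$, so $n^\star>(1+\varepsilon)n_c$. ∎

Thus decentralization is free precisely when each sensor has either many transmitted bits per coordinate or a large signal-to-noise ratio per coordinate.

### B. Weak Local Signals

Put $s^\star=n^\star\rho^2/d$. Since $\Phi_1\le\Phi\le Lds/2$, we have $s^\star\to0$ exactly when $A=o(Ld)$.

**Corollary 3.** *Assume A1–A3, $n^\star\to\infty$ and $A=o(Ld)$.*

*(i) If $Ls^\star\to\infty$, then*
$$
A\sim\frac{Ln^\star\rho^2}{2}\Big[\psi\Big(\frac{2rn^\star}{d}\Big)+\frac{s^\star}2\Big].
$$
*If also $n^\star=o(d)$, then $\mathsf N\sim2\sqrt{Ad/(L\rho^2(\rho^2+2r))}$.*

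*(ii) If $Ls^\star\to0$ and $n^\star=o(d)$, then*
$$
A\sim\frac{L(s^\star)^2}{4}\,\big(d+2c_0Lrn^\star\big),\qquad c_0=\max_{x>0}\frac{\psi(x)^2}{x}\approx0.161.
$$

*Proof.* As $s\to0$, we have $\Phi_1\sim Lds^2/4$ and $\kappa(x,s)\sim s\psi(x)$ uniformly in $x$.

In (i), $\Phi_2\sim Lds\,\psi(2R/d)/2$. The lower bound is (15) below. The upper bound holds because $J(c)\le-\frac L2\log(1-c)$ and $k\psi(2R/k)$ increases with $k$. The last claim uses $\psi(x)\sim x/2$ as $x\to0$.

In (ii), $J(c)\sim L^2c^2/4$ uniformly for $c\le s$, and we maximize over $x=2R/k$. ∎

For $d\ll A\ll Ld$, the relative efficiency $n_c/\mathsf N$ is therefore $\psi(2rn^\star/d)+o(1)$. One transmitted bit per coordinate gives about 46% efficiency, and 90% requires about seven. In the last formula of (i), with $\rho\to0$ and $T_0=10$, event-triggered sampling needs fewer samples than uniform sampling by the factor $\sqrt{\log21/\log2}\approx2.1$.

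## VI. Conclusions

We have found the first-order minimax sample size for decentralized sequential detection of a high-dimensional Gaussian mean in a large network. The available evidence is the sum of an energy term and a term that measures agreement in direction. The first costs almost no communication, while the second is limited by how fast a link can track a moving vector.

The results do not cover a fixed number of sensors, feedback, or networks without shared randomness. We have not optimized the sample size under $\mathcal H_0$, the sample size at each individual amplitude above $\rho$, or the cost of the codebook search.

## Appendix

### A. Elementary Properties

**Lemma 1.**

*(a) $\Phi(s,R)/s$ is nondecreasing in $s$ and in $R$.*

*(b) $J$ is increasing and convex, and $\frac12\Delta((L-1)c)\le J(c)\le-\frac L2\log(1-c)$. For $c$ bounded away from one, $J(c)\asymp\min(Lc,L^2c^2)$. If $c\le s/(1+s)$ and $0<\lambda\le1$, then $J(\lambda c)\ge\lambda^{2+s}J(c)$.*

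*(c) $\kappa$ increases with $x$, and $\frac{s}{1+s}\psi(x)\le\kappa(x,s)\le\min\{s\psi(x),\kappa^\circ(x,s)\}$.*

*Proof.* Part (b) follows from (4), the identity $2J(c)=\Delta((L-1)c)+(L-1)\Delta(-c)$, and
$$
J'(c)=\frac{L(L-1)c}{2(1-c)(1+(L-1)c)}.
$$
In particular, $cJ''(c)/J'(c)\le1/(1-c)\le1+s$, which integrates to the last claim.

Part (c) follows from $\psi(x)=\int_0^1xe^{-x(1-\tau)}\tau\,d\tau$ and
$$
\kappa(x,s)=\int_0^1\big(1-e^{-x(1-\tau)}\big)\,dq_s(\tau). \tag{10}
$$

For (a), the number $\lambda=\kappa(x,s)(1+s)/s\in[0,1]$ increases with $x$ and $s$. For fixed $\lambda$,
$$
L\Delta(s)+2J\Big(\frac{\lambda s}{1+s}\Big)=(L-1)\Delta((1-\lambda)s)+\Delta((1+(L-1)\lambda)s).
$$
The claim follows because $J$ and $\Delta(y)/y$ are increasing. ∎

Below, $D=\min(d,R)$.

### B. Proof of Theorem 1

We may take $b=1$. Indeed, the normalized sum over a frame can be treated as one sample, with the residuals within the frame acting as private randomness. This leaves $s$ and $R$ unchanged and alters $\mathsf T$ by less than one frame. We also condition on the shared randomness; all bounds below are uniform in it.

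Fix a small $\varepsilon>0$ and put
$$
n=\lfloor(1-2\varepsilon)n^\star\rfloor,\qquad R=rn,\qquad s=(1+\varepsilon)n\rho^2/d.
$$
By Lemma 1(a), $\Phi=\Phi(s,R)\le(1-\varepsilon)A$.

Let $\mathbb P$ be the law under the prior $\vartheta=\sqrt n\,\theta\sim\mathcal N(0,sI_d)$, so that $\mathbb P(|\theta|\ge\rho)\to1$. Let $M_\ell$ be the transcript of sensor $\ell$ up to time $n$, and let $M=(M_1,\dots,M_L)$. Write
$$
X^\ell=n^{-1/2}\sum_{t\le n}y_t^\ell=\vartheta+W^\ell.
$$
By sufficiency, $M_\ell$ is generated from $X^\ell$ by a kernel that does not depend on $\vartheta$. We shall prove that
$$
\Lambda\triangleq\log\frac{\mathbb P(M)}{\mathbb P_0(M)}\le\Phi+o_{\mathbb P}(A). \tag{11}
$$
This implies
$$
\mathbb P(\mathsf T\le n,\delta=1)\le\mathbb P\big(\Lambda>(1-\varepsilon/2)A\big)+\alpha e^{(1-\varepsilon/2)A}\to0.
$$
Since $\varepsilon$ is arbitrary and $\beta\to0$, the theorem follows.

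The proof of (11) uses four lemmas. Let $\mathcal I=\sum_\ell H(M_\ell)-H(M)$. Let $\Gamma=\Gamma(\vartheta)$ be the average over sensors of the Fisher information matrices of $M_\ell$ about $\vartheta$.

**Lemma 2.** *For all $L\ge2$ and $s>0$,*
$$
\mathcal I\le\frac{Ls}{2}\,\mathbb E\operatorname{tr}\Gamma,\qquad 
\mathcal I\le\frac{L}{2(L-1)}\,\mathbb E\operatorname{tr}\Delta\big((L-1)s\Gamma\big)+\frac{L^2s^3}{6}\,\mathbb E\operatorname{tr}\Gamma.
$$

*Proof.* Write $\vartheta=B_s$ for a standard Brownian motion $B$. For $0\le a\le s$, put
$$
f_a^\ell(m,x)=\mathbb P(M_\ell=m\mid B_a=x),\qquad f_a(m,x)=\mathbb P(M=m\mid B_a=x).
$$
After discarding transcripts of probability zero, these functions are positive and smooth in $x$. Define
$$
u_a^\ell=\nabla\log f_a^\ell(M_\ell,B_a),\qquad w_a=\nabla\log f_a(M,B_a),\qquad \Gamma_a^\ell=\mathbb E[u_a^\ell(u_a^\ell)^{\top}\mid B_a].
$$
Let $\Gamma_a=L^{-1}\sum_\ell\Gamma_a^\ell$, so that $\Gamma_s=\Gamma$.

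The transcripts are independent given $\vartheta$, so $\mathcal I=\sum_\ell I(M_\ell;\vartheta)-I(M;\vartheta)$. Itô's formula for $\sum_mf\log f$ gives
$$
\mathcal I=\frac12\int_0^s\Big(\sum_\ell\mathbb E|u_a^\ell|^2-\mathbb E|w_a|^2\Big)da. \tag{12}
$$
Moreover, $f_a^\ell$ is a Gaussian average of $f_s^\ell$. Applying Cauchy–Schwarz to each directional derivative gives $\Gamma_a\preceq\mathbb E[\Gamma\mid B_a]$. Dropping $|w_a|^2$ in (12) now proves the first bound.

For the second bound, fix $a$ and put
$$
p=s-a,\qquad C=(I+(L-1)p\Gamma_a)^{-1}.
$$
We have $\mathbb E[w_a\mid M_\ell,B_a]=u_a^\ell$. Expanding $\mathbb E|w_a-C\sum_\ell u_a^\ell|^2\ge0$ shows that the integrand in (12) is at most
$$
L\,\mathbb E\operatorname{tr}[(I-C)^2\Gamma_a]+\sum_{\ell\ne\ell'}\mathbb E\langle Cu_a^\ell,Cu_a^{\ell'}\rangle. \tag{13}
$$

Condition on $B_a$. The vectors $X^\ell-B_a$ are Gaussian, with coordinate variance $1+p$ and pairwise correlation $p/(1+p)$. Also,
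$$
u_a^\ell=\frac{\mathbb E[X^\ell-B_a\mid M_\ell,B_a]}{1+p}.
$$
Hence the Hermite expansion of $\mathbb E[u_a^\ell\mid X^\ell,B_a]$ has no constant term, and its linear term is $\Gamma_a^\ell(X^\ell-B_a)$. Terms of degree $j$ are correlated across sensors by the factor $(p/(1+p))^j$. Therefore
$$
\mathbb E[\langle Cu_a^\ell,Cu_a^{\ell'}\rangle\mid B_a]\le p\,\langle C\Gamma_a^\ell,C\Gamma_a^{\ell'}\rangle_F+\frac{p^2}{2}\operatorname{tr}(\Gamma_a^\ell+\Gamma_a^{\ell'}).
$$
The sum of these Frobenius products over $\ell\ne\ell'$ equals
$$
L^2\|C\Gamma_a\|_F^2-\sum_\ell\|C\Gamma_a^\ell\|_F^2\le L(L-1)\|C\Gamma_a\|_F^2.
$$
Thus (13) is at most
$$
L\,\mathbb E\operatorname{tr}G_p(\Gamma_a)+L^2p^2\,\mathbb E\operatorname{tr}\Gamma_a,\qquad G_p(g)=\frac{(L-1)pg^2}{1+(L-1)pg}.
$$

The function $G_p$ is convex and increasing on $[0,\infty)$, so $\operatorname{tr}G_p$ is convex and monotone on positive semidefinite matrices. By Jensen's inequality we may replace $\Gamma_a$ by $\Gamma$. Finally, $\int_0^sG_p(g)\,dp=\Delta((L-1)sg)/(L-1)$. ∎

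The next lemma accounts for causal transmission.

**Lemma 3.** *For every value of $\vartheta$ and every $c>0$,*
$$
\operatorname{tr}\Gamma\le(1+1/n)^2\,d\,\psi(2R/d),\qquad \operatorname{tr}\Delta(c\Gamma)\le(1+1/n)^4\max_{0<k\le d}k\,\Delta\big(c\,\psi(2R/k)\big).
$$

*Proof.* Fix $\vartheta$ and work in an eigenbasis of $\Gamma$, with eigenvalues $g_i$.

*Step 1: constraints on the eigenvalues.* Consider one sensor, with symbols $m_1,\dots,m_n$. Let $Z_i$ be the sequence of the $i$th coordinates of its noise. Put
$$
r_{i,t}=I(Z_i;m_t\mid m_{<t},Z_{<i}).
$$
By the chain rule, $\sum_ir_{i,t}\le r$.

Let $S_t$ be the $t$th partial sum of $Z_i$. Let $P_t=(2\pi e)^{-1}\exp\{2h(S_t\mid m_{\le t},Z_{<i})\}$ be its conditional entropy power, with $P_0=0$. The new noise variable is independent of $(S_{t-1},m_{<t},Z_{<i})$. The conditional entropy power inequality therefore gives
$$
P_t\ge e^{-2r_{i,t}}(P_{t-1}+1).
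$$
The $i$th diagonal entry of this sensor's Fisher information is
$$
1-\frac1n\mathbb E\operatorname{Var}(S_n\mid M_\ell)\le1-\frac{P_n}{n}\le\frac1n\sum_{j=1}^n\Big(1-\exp\Big\{-2\sum_{t>n-j}r_{i,t}\Big\}\Big).
$$
Averaging over sensors and using concavity, we obtain
$$
g_i\le\frac1n\sum_{j=1}^n(1-e^{-y_{i,j}}),\qquad y_{i,j}\ge0,\qquad \sum_iy_{i,j}\le2rj.
$$

Set $y_{i,0}=0$ and $y_i(v)=\frac n{n+1}y_{i,\lfloor(n+1)v\rfloor}$ for $0\le v<1$. With $\lambda[y]=\int_0^1(1-e^{-y(v)})dv$, this gives
$$
g_i\le(1+1/n)^2\lambda[y_i],\qquad \sum_iy_i(v)\le2Rv. \tag{14}
$$
Since $\psi(x)=\int_0^1(1-e^{-xv})dv$, Jensen's inequality proves the trace bound.

*Step 2: the extremal allocation.* Put $F(\lambda)=\Delta(c\lambda)$, and let $k$ maximize $kF(\psi(2R/k))$ over $(0,d]$. Set $x=2R/k$ and $w=F'(\psi(x))$. It remains to show that $\sum_iF(\lambda[y_i])\le kF(\psi(x))$.

Define the cost $Q[y]=\int_0^1e^{-xv}y(v)\,dv$. For $z\ge0$, the function $y^z(v)=(z-x+xv)^+$ maximizes $e^{z-x}\lambda[y]-Q[y]$ over $y\ge0$, by pointwise maximization. It therefore has the least cost among functions with the same value of $\lambda$.

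Write $\lambda(z)=\lambda[y^z]$, which ranges over $[0,1)$, and put $U(z)=F(\lambda(z))-wQ[y^z]$. Then $U(0)=0$ and
$$
U'(z)=\lambda'(z)\big(F'(\lambda(z))-we^{z-x}\big).
$$
The value $U(x)=F(\psi(x))-wx\psi'(x)$ is the derivative of $kF(\psi(2R/k))$ with respect to $k$. Hence $U(x)\ge0$, with equality if $k<d$.

The function $\lambda(z)=x^{-1}\int_{z-x}^z(1-e^{-u})^+du$ is a convolution of log-concave functions, so it is log-concave. Since $F'(\lambda)=c^2\lambda/(1+c\lambda)$, the quantity $\log F'(\lambda)$ is concave and increasing in $\log\lambda$. It follows that
$$
\omega(z)=\log F'(\lambda(z))-\log w-(z-x)
$$
is concave. It has the sign of $U'$, tends to $-\infty$ as $z\downarrow0$, and vanishes at $x$.

Because $U(x)\ge U(0)$, the function $\omega$ is positive somewhere in $(0,x)$. So $U$ first decreases, then increases up to $x$, and then decreases. Thus $U(z)\le U(x)$ for all $z$. By (14),
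$$
\sum_iF(\lambda[y_i])\le d\,U(x)+w\sum_iQ[y_i]\le k\,U(x)+wk\,Q[y^x]=kF(\psi(x)).\qquad∎
$$

**Lemma 4.** *If $s\le1/2$, then $\operatorname{Var}\Lambda=O\big((1+Ls)(\Phi+\Phi^2/L)\big)$, with an absolute constant.*

*Proof.* The gradient of $\mathbb E[\Lambda\mid\vartheta]$ is $\operatorname{Cov}(\Lambda,\sum_\ell W^\ell\mid\vartheta)$. Its squared norm is at most $L\operatorname{Var}(\Lambda\mid\vartheta)$. The Gaussian Poincaré inequality and the Efron–Stein inequality [22], the latter applied given $\vartheta$, yield
$$
\operatorname{Var}\Lambda\le(1+Ls)\,\mathbb E\operatorname{Var}(\Lambda\mid\vartheta)\le(1+Ls)\sum_\ell\mathbb E(Y_\ell+i_\ell)^2.
$$
Here $Y_\ell+i_\ell$ is the change in $\Lambda$ when sensor $\ell$ is added to the others:
$$
Y_\ell=\log\frac{\mathbb P(M_\ell)}{\mathbb P_0(M_\ell)},\qquad i_\ell=\log\frac{\mathbb P(M_\ell\mid M_{-\ell})}{\mathbb P(M_\ell)}.
$$

We use the following fact: if $\mathbb Ee^{-Z}\le1$ and $\mathbb Ee^{Z/2}\le e^t$, then $\mathbb EZ^2=O(t+t^2)$. For $t\le1$, it follows from $z^2/2\le2e^{z/2}+e^{-z}-3$. For $t>1$, it follows from the two exponential tail bounds. Both $Y_\ell$ and $i_\ell$ satisfy the first condition, so it remains to check the second.

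Data processing for the chi-square divergence gives $\mathbb Ee^{Y_\ell}\le(1-s^2)^{-d/2}$.

Next, $M_\ell-X^\ell-\sum_{j\ne\ell}X^j-M_{-\ell}$ is a Markov chain. Its middle pair is Gaussian with squared correlation
$$
\varrho^2=\frac{(L-1)s^2}{(1+s)(1+(L-1)s)}\le s\min(1,Ls).
$$
Data processing gives $\mathbb Ee^{i_\ell}\le(1-\varrho^2)^{-d}$. By Nelson's theorem [23], conditional expectation across this pair is a contraction from $L^{1+\varrho^2}$ to $L^2$. Applying Cauchy–Schwarz and then this contraction to the kernel of $M_\ell$, we also get
$$
\mathbb Ee^{i_\ell/2}\le\sum_m\big\|\mathbb P(M_\ell=m\mid M_{-\ell})\big\|_2\le\sum_m\mathbb P(M_\ell=m)^{1/(1+\varrho^2)}\le e^{\varrho^2R}.
$$

The fact thus applies to both variables with $t=O(s^2d+\varrho^2D)$. Taking $k=D$ in (8) and using Lemma 1 shows that $t=O(\Phi/L)$. ∎

The last lemma handles signals that are not weak.

**Lemma 5.** *Let $j_\ell=\log[p(\vartheta\mid M_\ell)/p(\vartheta)]$. For $d\ge2$,*
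$$
\mathbb E\Big(j_\ell+\frac d2\log\big(1-\kappa(2R/d,s)\big)\Big)^+\le r+O(\sqrt d).
$$

*Proof.* For $0<a<1$, write $\|f\|_{(a)}$ for the norm in $L^{1/(1-a)}(\mathbb R^d)$. The $\mathcal N(0,vI_d)$ density $\varphi_v$ satisfies
$$
\|\varphi_v\|_{(a)}=(2\pi v)^{-ad/2}(1-a)^{(1-a)d/2}.
$$
The sharp Young inequality [24] states that $\|f*g\|_{(a'+a'')}/(\|f\|_{(a')}\|g\|_{(a'')})$ is maximized by centered isotropic Gaussian densities with variances in the ratio $a':a''$. Hence
$$
\frac{\|f*\varphi_v\|_{(a)}}{\|\varphi_{u+v}\|_{(a)}}\le\frac{\|f\|_{(a')}}{\|\varphi_u\|_{(a')}},\qquad a'=\frac{au}{u+v}.
$$
Also, if $f=f_1+\dots+f_K$ with $f_i\ge0$, Hölder's inequality gives $\sum_i\|f_i\|_{(a)}\le K^a\|f\|_{(a)}$.

Consider the posterior means $\mathbb E[\vartheta\mid y_1^\ell,\dots,y_t^\ell]$. Their increments are Gaussian and independent of the past, with coordinate variance
$$
v_t=s\,[q_s(t/n)-q_s((t-1)/n)].
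$$
Let $p_t(m,\cdot)$ be the joint density of the $t$th posterior mean and the event that the first $t$ symbols equal $m$. Each time step convolves these densities with $\varphi_{v_t}$ and splits each into $K$ parts. The two inequalities above give, by induction on $t$ and for all $a$ simultaneously,
$$
\sum_m\|p_t(m,\cdot)\|_{(a)}\le\|\varphi_{u_t}\|_{(a)},\qquad u_t=e^{-2r/d}(u_{t-1}+v_t),\quad u_0=0.
$$
One more convolution, with the posterior variance $s/(1+s)$, gives the same bound for the joint density of $(M_\ell,\vartheta)$, with variance $u=u_n+s/(1+s)$. Solving the recursion and comparing with (10) gives
$$
u\ge e^{-2r/d}\,s\,\big(1-\kappa(2R/d,s)\big).
$$

The set where $p(\cdot\mid m)\ge e^y$ has volume at most $e^{-y}$. By Hölder's inequality,
$$
\mathbb P\big(\log p(\vartheta\mid M_\ell)\ge y\big)\le e^{-ay}\|\varphi_u\|_{(a)}.
$$
Take $a=d^{-1/2}$ and $y=-\frac d2\log(2\pi eu)+z\sqrt d$. Since $(1-a)\log(1-a)\le-a+a^2$, the right side is at most $e^{1/2-z}$. Finally, $-\log p(\vartheta)$ has mean $\frac d2\log(2\pi es)$ and variance $d/2$. ∎

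*Proof of (11).* By passing to subsequences, it suffices to treat three cases. In all of them, data processing gives $\mathbb EY_\ell\le d\Delta(s)/2$, and hence $\mathbb E\Lambda\le\Phi_1+\mathcal I$.

*Case 1: $s\to0$ and $Ls$ is bounded.* The second bound of Lemma 2, with Lemmas 1 and 3, gives
$$
\mathcal I\le(1+o(1))\Phi_2+O(L^2s^3D).
$$
The last term is $o(\Phi_2)$, as the choice $k=D$ shows.

*Case 2: $s\to0$ and $Ls\to\infty$.* Take $k=\min(d,R\sqrt{Ls})$. Then $Ls\,\psi(2R/k)\to\infty$. Since $\psi$ is concave and asymptotically linear at zero, $k\psi(2R/k)\sim d\psi(2R/d)$. Lemma 1 yields
$$
\Phi_2\ge(1-o(1))\frac{Lds}{2}\,\psi(2R/d). \tag{15}
$$
The first bounds of Lemmas 2 and 3 now give $\mathcal I\le(1+o(1))\Phi_2$.

In both cases $\mathbb E\Lambda\le(1+o(1))\Phi$. If $Ls\ge1$, the choice $k=D$ gives $Ls=O(\Phi/D)$. Hence $1+Ls=o(A)$, and Lemma 4 gives $\operatorname{Var}\Lambda=o(A^2)$. Chebyshev's inequality proves (11).

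*Case 3: $s$ is bounded away from zero.* Here $Lds=O(A)$. Write
$$
\Lambda=\sum_\ell(Y_\ell+j_\ell)+\log\frac{p(\vartheta)}{p(\vartheta\mid M)}.
$$
The exponential of the last term has mean at most one, so that term is at most $O_{\mathbb P}(1)$.

Let $Z_\ell$ be the log-likelihood ratio of $X^\ell$. It has mean $d\Delta(s)/2$ and variance $ds^2/2$, and $\mathbb Ee^{Y_\ell-Z_\ell}=1$. Therefore $\mathbb E(Y_\ell-d\Delta(s)/2)^+\le1+s\sqrt d$. With $\kappa=\kappa(2R/d,s)$, Lemma 5 gives
$$
\Lambda\le\Phi_1-\frac{Ld}2\log(1-\kappa)+O_{\mathbb P}\big(L(1+s)\sqrt d\big).
$$
Since $\kappa\le s/(1+s)$, the middle term is at most $dJ(\kappa)+\frac d2\log(1+Ls)$. Both error terms are $o(Lds)$, which proves (11). ∎

### C. Proof of Theorem 2

Fix $\varepsilon>0$, and put $n=\lceil(1+\varepsilon)n^\star\rceil$, $s=n\rho^2/d$ and $R=rn$. By Lemma 1(a), $\Phi\ge(1+\varepsilon)A$.

It suffices to work along subsequences on which $\Phi_1/\Phi$ converges and $s$ converges in $[0,\infty]$. Omit (6) if $\Phi_1/\Phi\to0$, and omit (7) if $\Phi_2/\Phi\to0$. Every retained term tends to infinity. Rounding stages to whole frames affects only $o(1)$ terms and is suppressed.

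**1) The energy condition.** Put $H=h(1+\mu)$ and $\zeta=(1+\mu)/h$, and let $f$ be the clipping function. Let
$$
t=\frac{\mu}{1+s},\qquad\text{so that}\qquad t\mu-\log\mathbb E_0e^{tE}=\frac d2\Delta(s),\qquad t\mu\le d\Delta(s).
$$
Both $f(E)$ and $E-f(E)$ are nondecreasing in $E$. Chebyshev's association inequality and Jensen's inequality give $\mathbb E_0e^{t(f(E)-\mathbb E_0f(E))}\le\mathbb E_0e^{tE}$. By Hoeffding's lemma, rounding adds at most $\min(t^2\zeta^2/8,t\zeta)=o(t\mu)$ to the log moment generating function. The Chernoff bound yields
$$
\mathbb P_0\big(\text{(6) holds}\big)\le\exp\{-(1-2\eta-o(1))\Phi_1\}. \tag{16}
$$

Under the alternative, $V$ is stochastically increasing in $|\theta|$, so we may take $|\theta|=\rho$. The Poisson representation of the noncentral chi-square law shows that $E$ is distributed as $E_0+\xi$. Here $E_0$ has the null law, and $\xi\ge0$ is independent of it, with mean $\mu$ and variance $2s$. For $d\ge8$ we have $\mathbb E\xi^2\le\mu(1+\mu)$. Hence
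$$
\mathbb E_\theta V-\mathbb E_0V\ge\mathbb P\big(|E_0|\le H/2\big)\,\mathbb E\min(\xi,H/2)\ge\Big(1-\frac4{H^2}\Big)\Big(\mu-\frac{\mathbb E\xi^2}{2H}\Big)=(1-o(1))\mu.
$$
Also, $\operatorname{Var}_\theta V=O(1+\mu^2)$ and $L\mu^2\ge2\Phi_1\to\infty$. By Chebyshev's inequality, (6) holds with probability tending to one.

**2) Choice of $k$.** Suppose that (7) is retained. Then $s$ is bounded, because $\Phi_2\le\frac{Ld}2\log(1+s)$. Let $k^\star$ attain the maximum in (8). Comparison with $k=D$ and Lemma 1 give $k^\star\ge\psi(2)^{2+s}D\to\infty$. Put
$$
k=\lfloor\min(k^\star,2R/\eta)\rfloor,\qquad x=2R/k\ge\eta,\qquad \kappa=\kappa(x,s).
$$
For $x'<\eta$, definition (5) gives $\kappa(x',s)/x'\le e^\eta\kappa(\eta,s)/\eta$. The convexity of $J$ and Lemma 1(b) then imply
$$
kJ(\kappa)\ge(1-o(1))\,e^{-\eta(2+s)}\Phi_2. \tag{17}
$$

**3) The direction condition under $\mathcal H_0$.** By rotation invariance, the $v^\ell$ are independent uniform unit vectors, independent of the energies. We claim that, for $0<c<1$,
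$$
\mathbb P_0\Big(\Psi\ge\frac{ck}{k-1}\Big)\le e^{-kJ(c)}. \tag{18}
$$

Multiply the $v^\ell$ by independent $\chi_k$ variables to obtain standard Gaussian vectors. Let $\Sigma$ be the $L\times L$ matrix with unit diagonal and all other entries equal to $c$. Its inverse has off-diagonal entries $-\nu<0$ and diagonal entries $1+(L-1)\nu c$. The log-likelihood ratio $Z$ of $\mathcal N(0,\Sigma\otimes I_k)$ against the standard Gaussian law satisfies
$$
\mathbb E_0[Z\mid v^1,\dots,v^L]=kJ(c)+\frac{\nu L(L-1)}2\big((\mathbb E\chi_k)^2\Psi-kc\big).
$$
Since $(\mathbb E\chi_k)^2\ge k-1$, this is at least $kJ(c)$ on the event in (18). Jensen's inequality and $\mathbb E_0e^Z=1$ prove the claim.

**4) Accuracy of the tracker.** Condition on $\Pi$. Put $\vartheta'=\sqrt n\,\Pi\theta$ and $s'=|\vartheta'|^2/k$, and let a hat denote normalization to unit length. For fixed $N\ge2$, we show that, uniformly in $s'>0$,
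$$
\gamma\triangleq\mathbb E_\theta\langle v_{N-1},\hat\vartheta'\rangle\quad\text{satisfies}\quad\gamma^2\sim\int_0^1xe^{-x(1-\tau)}\,q_{s'}\big(\lfloor N\tau\rfloor/N\big)\,d\tau. \tag{19}
$$
For uniformity, it suffices to consider subsequences on which $s'$ and $x$ converge in the extended half-line.

Given $X_j$, the law of the earlier projected samples does not depend on $\theta$, and the algorithm is rotation equivariant. So, given $X_j$, the vector $v_j$ is independent of later samples and is uniformly oriented around the axis $\hat X_j$. The conditional law of $b_j=\langle v_j,\hat X_j\rangle\ge0$ depends only on $|X_j|$.

Write $q_j=q_{s'}(j/N)$. For $j\ge2$, the law of large numbers gives $\langle\hat X_{j-1},\hat X_j\rangle^2=q_{j-1}/q_j+o_{\mathbb P}(1)$. Hence, with $b_0=0$,
$$
\langle v_{j-1},\hat X_j\rangle^2=b_{j-1}^2\,q_{j-1}/q_j+o_{\mathbb P}(1),\qquad j\ge1.
$$

A spherical cap with cosine $a\in(0,1)$ has measure $\exp\{\frac k2\log(1-a^2)+o(k)\}$. The best of the random vectors $g$ therefore has squared cosine $1-e^{-x/N}+o_{\mathbb P}(1)$ with the component of $X_j$ orthogonal to $v_{j-1}$. The angle grid contributes an error $O(1/k)$. Thus $b_j^2=\lambda_j+o_{\mathbb P}(1)$, where $\lambda_0=0$ and
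$$
\lambda_jq_j=(1-e^{-x/N})\,q_j+e^{-x/N}\lambda_{j-1}q_{j-1}.
$$
The solution $\lambda_{N-1}q_{N-1}$ is the integral in (19). Also, $\lambda_{N-1}\ge1-e^{-\eta/N}$.

It remains to pass from $X=X_{N-1}$ to $\vartheta'$ with a small relative error, even when $s'$ is very small. By the symmetry above,
$$
\gamma=\mathbb E\big[b_{N-1}\,G(|\vartheta'||X|)\big],
$$
where $G(y)=I_{k/2}(y)/I_{k/2-1}(y)$ is the mean cosine of the von Mises–Fisher law with concentration $y$. The bounds of Amos [25] for modified Bessel functions give, for $\nu>0$,
$$
\frac{y}{\nu+1+\sqrt{y^2+(\nu+1)^2}}\le\frac{I_{\nu+1}(y)}{I_\nu(y)}\le\frac{y}{\nu+\sqrt{y^2+\nu^2}}.
$$
So $G=(1+O(1/k))G_0$ uniformly, where $G_0(y)=y/(k/2+\sqrt{y^2+k^2/4})$.

At $y_0=|\vartheta'|(\mathbb E|X|^2)^{1/2}$, direct substitution gives $G_0(y_0)=\sqrt{q_{N-1}}$. Since $G_0$ increases and $G_0(y)/y$ decreases, $|G_0(zy_0)/G_0(y_0)-1|\le|z-1|$. Finally, $|X|/(\mathbb E|X|^2)^{1/2}\to1$ in $L^1$. Hence $\gamma=(\sqrt{\lambda_{N-1}}+o(1))\sqrt{q_{N-1}}$, which is (19).

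**5) The direction condition under $\mathcal H_1$.** Since $k\to\infty$, we have $s'\ge(1-o(1))s$ with probability tending to one, uniformly over $|\theta|\ge\rho$. The integral in (19) is increasing and concave in $s'$, and at $s'=s$ it is at least $\kappa-s/N$. Since $\kappa\ge s\psi(\eta)/(1+s)$, a sufficiently large fixed $N$ ensures
$$
\gamma^2\ge(1-\eta-o(1))\kappa,\qquad \gamma^2\asymp\min(s',1).
$$

Let $\sigma=\mathbb E_\theta\langle v^\ell,\hat\vartheta'\rangle^2$. Under $\mathcal H_0$, we have $\mathbb E_0\exp\{k\langle v^\ell,\hat\vartheta'\rangle^2/4\}\le\sqrt2$. The KL divergence of the projected samples from their null law is at most $ks'/2$. The variational formula for this divergence gives $\sigma\le2s'+2/k$. Since also $\sigma\le1$, we get $\sigma=O(\gamma^2+1/k)$.

Given $\Pi$, the $v^\ell$ are i.i.d. and symmetric about the axis $\hat\vartheta'$. Thus $\mathbb E_\theta\Psi=\gamma^2$, and the variance formula for a U-statistic gives
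$$
\operatorname{Var}_\theta\Psi\le\frac{4\gamma^2\sigma}{L}+\frac{2}{L(L-1)}\Big(\sigma^2+\frac1{k-1}\Big)=\gamma^4\,O\Big(\frac1L+\frac1{Lk\kappa}+\frac1{L^2k\kappa^2}\Big).
$$
By (17), $kJ(\kappa)\to\infty$. Lemma 1(b) then shows that the variance is $o(\gamma^4)$. So (7) holds with probability tending to one, uniformly over the alternative.

**6) Repetition.** Conditions (6) and (7) are independent under $\mathcal H_0$. By (16)–(18) and Lemma 1(b), one round has false alarm probability at most
$$
\exp\{-(1-O(\eta)-o(1))\Phi\}\le e^{-(1+\varepsilon/2)A}
$$
for small $\eta$. By A3, the total over $\lceil|\log\beta|\rceil$ rounds is eventually at most $\alpha$.

The miss probability of one round tends to zero uniformly. It is eventually below $1/e$, so the overall miss probability is at most $\beta$. Under every alternative, the expected number of rounds is $1+o(1)$, uniformly in $\theta$. Hence $\sup_{|\theta|\ge\rho}\mathbb E_\theta\mathsf T\le(1+o(1))n$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

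### D. Proof of Theorem 3

Replace $\kappa$ by $\kappa^\circ$ and $\psi(x)$ by $1-e^{-x}$. Lemmas 1, 2 and 4 hold with the same proofs. The remaining steps change as follows.

In Lemma 3, the entropy argument with a single time step gives $g_i\le1-e^{-y_i}$ with $\sum_iy_i\le2R$. In Step 2, take
$$
\lambda[y]=1-e^{-y},\qquad Q[y]=e^{-x}y,\qquad y^z=z.
$$
The function $\lambda(z)$ is log-concave, and the formulas for $U'(z)$ and $U(x)$ are unchanged. The lemma therefore holds without the factors $1+1/n$.

In Lemma 5, a single time step gives exactly $u=s(1-\kappa^\circ(2R/d,s))$, so the lemma holds without the term $r$. The three cases in the proof of (11) now apply with prior variance $s=(1-\varepsilon/2)s^\circ$. This proves the negative statement.

For the positive statement, take $s=(1+\varepsilon)s^\circ$. Reserve $O(\log R)$ nats for the energy, and spend the rest on one tracking stage applied to the projected observation. Step 4 of Appendix C then gives $\gamma^2\sim\kappa^\circ(x,s')$. The inequality $\kappa^\circ(x',s)/x'\le e^\eta\kappa^\circ(\eta,s)/\eta$ needed in Step 2 also holds. Steps 1, 3 and 5 are unchanged, and a single round has the required level and power. ∎

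## References

[1] A. Wald and J. Wolfowitz, "Optimum character of the sequential probability ratio test," *Ann. Math. Statist.*, vol. 19, 1948.

[2] X. Li, J. Liu, and Z. Ying, "Generalized sequential probability ratio test for separate families of hypotheses," *Sequential Analysis*, vol. 33, 2014.

[3] V. V. Veeravalli, T. Başar, and H. V. Poor, "Decentralized sequential detection with a fusion center performing the sequential test," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] Y. Mei, "Asymptotic optimality theory for decentralized sequential hypothesis testing in sensor networks," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] G. Fellouris and G. V. Moustakides, "Decentralized sequential hypothesis testing using asynchronous communication," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] S. Li, X. Li, X. Wang, and J. Liu, "Decentralized sequential composite hypothesis test based on one-bit communication," arXiv:1505.05917, 2015.

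[7] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[8] J. Acharya, C. L. Canonne, and H. Tyagi, "Distributed signal detection under communication constraints," in *Proc. COLT*, 2020.

[9] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal distributed composite testing in high-dimensional Gaussian models with 1-bit communication," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[10] B. Szabó, L. Vuursteen, and H. van Zanten, "Optimal high-dimensional and nonparametric distributed testing under communication constraints," *Ann. Statist.*, vol. 51, 2023.

[11] C. L. Canonne and Nimitt, "Distributed Gaussian mean testing under communication constraints: messages, samples, and coins," arXiv:2605.29426, 2026.

[12] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

[13] M. B. Westover and J. A. O'Sullivan, "Achievable rates for pattern recognition," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

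[14] G. Pichler, P. Piantanida, and G. Matz, "Distributed information-theoretic clustering," arXiv:1602.04605, 2016.

[15] M. Dikshtein, O. Ordentlich, and S. Shamai, "The double-sided information bottleneck function," *Entropy*, vol. 24, art. 1321, 2022.

[16] R. Eldan, J. Lehec, and Y. Shenfeld, "Stability of the logarithmic Sobolev inequality via the Föllmer process," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 56, 2020.

[17] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[18] S. Tatikonda, A. Sahai, and S. Mitter, "Stochastic linear control over a communication channel," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[19] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

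[20] A. Dembo, T. M. Cover, and J. A. Thomas, "Information theoretic inequalities," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[21] D. J. Sakrison, "A geometric treatment of the source encoding of a Gaussian random variable," *IEEE Trans. Inf. Theory*, vol. 14, 1968.

[22] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[23] E. Nelson, "The free Markoff field," *J. Funct. Anal.*, vol. 12, 1973.

[24] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, 1975.

[25] D. E. Amos, "Computation of modified Bessel functions and their ratios," *Math. Comp.*, vol. 28, 1974.
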